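# The Degrees of Freedom for Which a Shrinkage Estimator of a Normal Mean Is Minimax

Claude

*Autonomous unpublished manuscript*

Efron and Morris gave a sufficient condition for an invariant estimator of a $k\ge3$ dimensional normal mean to be minimax when the variance is estimated on $n$ degrees of freedom. A shrinkage function that meets their condition for one $n$ meets it for all larger $n$. Minimaxity itself is shown here to have no such structure. The set of $n\in\{1,2,\dots,\infty\}$ for which a fixed shrinkage function is minimax can be any set that is finite or contains $\infty$ (known variance), and no other. Every such set is attained by a rule that is generalized Bayes and admissible for known variance, with a proper prior if $k\ge5$. The restriction on the set follows from a conjecture of Efron and Morris on convergence of risks, which is proved. For fixed $k$ and shrinkage functions between 0 and 2, the most by which further degrees of freedom can raise the risk of a minimax rule above $k$ has exact order $n^{-1/2}$.

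*Key words and phrases.* Minimax estimators, unknown variance, unbiased estimate of risk, admissibility, Stein's estimator.

## 1. Introduction

Suppose that $\mathbf X\sim N_k(\boldsymbol\theta,D\mathbf I)$, $k\ge3$, and that $\hat D\sim D\chi_n^2/(n+2)$ is observed independently. Known variance is included as the case $n=\infty$, $\hat D=D$. Under the loss $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2/D$, one measurable function $\tau$ defines for every $n$ an estimator

$$\hat{\boldsymbol\theta}=\{1-(k-2)\tau(F)/F\}\mathbf X,\qquad F=S/\hat D,\qquad S=\|\mathbf X\|^2. \tag{1.1}$$

Its risk $R_n(\lambda)=R_n(\lambda;\tau)$ is a function of $\lambda=\|\boldsymbol\theta\|^2/2D$, and it is minimax when $R_n(\lambda)\le k$ for all $\lambda$. We call

$$\mathcal M(\tau)=\{n\in\{1,2,\dots,\infty\}: \sup\nolimits_\lambda R_n(\lambda;\tau)\le k\}$$

the *minimax set* of $\tau$.

Write $l=(k-2)/2$, $c_n=(k-2)/(n+2)$, $c_\infty=0$ and $\dot\tau=F\tau'(F)$. Efron and Morris [6, Theorem 1], extending work of Stein (see [11]), proved that

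$$k-R_n(\lambda)=2l\,E\{h_n\tau(F)/F\},\qquad h_n\tau=2l\tau(2-\tau)+4\dot\tau(1+c_n\tau). \tag{1.2}$$

This holds in particular when $\tau$ is absolutely continuous and $\tau,\dot\tau$ are bounded. It gives the minimax condition

$$0\le\tau\le2,\qquad h_n\tau\ge0, \tag{1.3}$$

which widens those of Baranchik [2] and Alam [1]. It has since been used to obtain Bayes minimax rules by Fourdrinier, Strawderman and Wells [7] for $n=\infty$, and by Wells and Zhou [13] and Maruyama and Strawderman [9] for finite $n$.

Two statements in [6] connect different values of $n$. Theorem 4 there shows that (1.3), once true, remains true as $n$ increases. Remark 7 there proves $R_n(\lambda)\to R_\infty(\lambda)$ under a growth condition on $\tau$, and conjectures that finiteness of the risk for one finite $n$ is enough. This paper determines how much of the first statement holds for minimaxity itself.

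A few minimax sets can be read from (1.2). A nondecreasing $\tau$ between 0 and 2 is minimax for all $n$. The function $\tau=2/(1+F^l)$ solves $h_\infty\tau=0$, a Riccati equation of the kind studied by DasGupta and Strawderman [5], and has $\mathcal M(\tau)=\{\infty\}$. We know of no earlier study of the possible sets, and of no earlier rule that is minimax for two values of $n$ but not for one between them.

The main result (Theorem 4) is that *the minimax sets are exactly the sets that are finite or contain $\infty$*. All of them occur among rules that are admissible when $D$ is known. For instance, if $k\ge5$ there is a proper Bayes rule for known variance, satisfying (1.3) with $n=\infty$, whose version (1.1) for finite $n$ is minimax precisely when $n$ is prime. Thus minimaxity for all other degrees of freedom never implies minimaxity for a given finite $n$. No condition that is nested in $n$, in either direction, can characterize minimaxity, even among these rules.

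Section 2 proves the conjecture and finds the exact order of the error with which nesting does hold for $0\le\tau\le2$. Section 3 shows that a unimodal $\tau$ can already fail on any prescribed finite set of integers. Section 4 proves the main result, and Section 5 treats unknown covariance matrices.

Throughout we take $D=1$, write $W=\hat D$, and put $a=a_n=(n+2)/2$. For finite $n$, $W$ is gamma with shape $a-1$ and rate $a$. The dimension $k$ is fixed, and $c,C$ denote positive constants that may change from line to line.

## 2. The risk for large $n$

**THEOREM 1.** *Let $\tau$ be measurable, and suppose $R_{n_0}(\lambda_0)<\infty$ for some finite $n_0$ and some $\lambda_0\ge0$. Then for every $\lambda$, $R_n(\lambda)$ is finite for $n_0\le n\le\infty$, and $R_n(\lambda)\to R_\infty(\lambda)$ as $n\to\infty$.*

**REMARK 1.** It follows that an infinite minimax set must contain $\infty$.

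**THEOREM 2.** *There is a constant $C$, depending only on $k$, such that $0\le\tau\le2$ implies*

$$\sup\nolimits_\lambda|R_n(\lambda)-R_\infty(\lambda)|\le Cn^{-1/2}. \tag{2.1}$$

*Hence if such a rule is minimax for $n$, then $R_m\le k+2Cn^{-1/2}$ for all $m\ge n$. This order cannot be improved: for all large $n$ there is a rule with $0\le\tau\le2$ that is minimax for every $m\le n$ and has $\sup_\lambda R_\infty(\lambda)\ge k+cn^{-1/2}$, with $c>0$ depending only on $k$.*

The last assertion is established by the following example.

**EXAMPLE 1.** Put $\delta=(n+2)^{-1/2}$ and

$$F_2=16(n+2),\qquad F_1=F_2/(1+\delta),\qquad F_3=F_2/(1-\delta).$$

Let $\tau$ be the indicator of $[F_1,F_2)\cup[F_3,\infty)$, and let $f$ be the density of $F$ when there are $m$ degrees of freedom. Replace the jumps by steep linear pieces, apply (1.2), and pass to the limit (compare [6, Remark 4]). This gives

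$$k-R_m(\lambda)=4l^2E\{\tau(F)/F\}+8l(1+c_m/2)\{f(F_1)-f(F_2)+f(F_3)\}. \tag{2.2}$$

For finite $m$, $f(F)$ is proportional to $F^{-a_m}E\{S^{a_m-1}e^{-a_mS/F}\}$. Since $1/F_2$ is the average of $1/F_1$ and $1/F_3$, the Schwarz inequality shows for $m\le n$ that

$$f(F_1)f(F_3)\ge(1-\delta^2)^{a_m}f(F_2)^2\ge\tfrac14f(F_2)^2 .$$

Thus $f(F_1)+f(F_3)\ge f(F_2)$ for every $\lambda$, and the rule is minimax.

Now take $m=\infty$ and $2\lambda=F_2$. As $n\to\infty$ the density of $(S-F_2)/(2F_2^{1/2})$ tends locally uniformly to the standard normal density. On this scale $F_1$ and $F_3$ tend to $-2$ and $2$. The first term of (2.2) is $O(1/n)$, so

$$R_\infty(\lambda)-k\sim l(1-2e^{-2})(2\pi n)^{-1/2}.$$

**PROOF OF THEOREM 1.** Put $p=k/2$ and $\varphi(F)=1-2l\tau(F)/F$. Let $f_k$ denote the noncentral $\chi^2_k$ density with noncentrality $2\lambda$, and set $\alpha(s)=sf_k(s)$ and $\beta(s)=2\lambda f_{k+2}(s)$. The standard identity $E(\mathbf X'\boldsymbol\theta\mid S=s)f_k(s)=\beta(s)$ gives

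$$R_n(\lambda)=\int_0^\infty\varphi^2\alpha_n\,dF-2\int_0^\infty\varphi\beta_n\,dF+2\lambda, \tag{2.3}$$

where $\alpha_n(F)=E\{W\alpha(FW)\}$ and $\beta_n(F)=E\{W\beta(FW)\}$. The first integral is $E\|\hat{\boldsymbol\theta}\|^2$. It is finite exactly when the risk is, and (2.3) is then valid.

For fixed $\lambda$ we have

$$\alpha(s)\ge cs^pe^{-s/2},\qquad \alpha(s)+\beta(s)\le Cs^pe^{-s/4}.$$

Also $E\{W^{p+1}e^{-zW}\}=(1+z/a)^{-a-p}EW^{p+1}$, and $EW^{p+1}$ is bounded in $n$. Put $a_0=(n_0+2)/2$ and $Q(F)=F^p(1+F)^{-a_0-p}$, an integrable function. The lower bound, used at $(n_0,\lambda_0)$, shows that $\int\varphi^2Q<\infty$. For $n\ge n_0$,

$$\Big(1+\frac F{4a}\Big)^{a+p}\ge\Big(1+\frac F{4(a+p)}\Big)^{a+p}\ge\Big(1+\frac F{4(a_0+p)}\Big)^{a_0+p}.$$

The upper bound therefore gives $\alpha_n+\beta_n\le CQ$ for $n_0\le n\le\infty$, with $C$ independent of $n$. Since $W\to1$ in probability, $\alpha_n\to\alpha$ and $\beta_n\to\beta$ pointwise. Dominated convergence in (2.3) completes the proof.

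**PROOF OF THEOREM 2.** Only (2.1) remains. Let $\phi$ be the $N_k(\mathbf 0,\mathbf I)$ density, write $z=x-\boldsymbol\theta$, and put

$$K_1(x)=\frac{x'z}{\|x\|^2}\phi(z),\qquad K_2(x)=\frac{\phi(z)}{\|x\|^2},\qquad I_i(w)=\int\{\tau(\|x\|^2/w)\}^iK_i(x)\,dx .$$

Expansion of the loss gives $R_n(\lambda)-k=E\{-4lWI_1(W)+4l^2W^2I_2(W)\}$. Direct differentiation shows that

$$|K_i|+|x'\nabla K_i|\le C(1+\|z\|^2+\|x\|^{-2})\phi(z).$$

The integral of the right side is bounded in $\boldsymbol\theta$, because $E(1/S)\le1/(k-2)$. Hence $|I_i|\le C$.

With $w=e^{2v}$ we have $I_i(w)=\int\{\tau(\|x\|^2)\}^ie^{kv}K_i(e^vx)\,dx$. The $v$-derivative of $e^{kv}K_i(e^vx)$ has $L^1$ norm $\int|kK_i+x'\nabla K_i|\le C$. So $|I_i(w)-I_i(1)|\le C|\log w|$, and

$$|R_n(\lambda)-R_\infty(\lambda)|\le CE\{|W-1|+|W^2-1|+|\log W|\}\le Cn^{-1/2}.$$

The proof is complete.

## 3. Unimodal rules that fail for prescribed degrees of freedom

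Call $\tau$ *unimodal* if it is first nondecreasing and then nonincreasing. Stein's rules in [6, Example 4] have this shape.

**THEOREM 3.** *Let $\mathcal E$ be any finite set of positive integers. There is a smooth unimodal $\tau$, with $1<\tau<2$ and $h_\infty\tau>0$, that is minimax if and only if $n\notin\mathcal E$.*

We first average (1.2) over $W$. Let $V_n$ be gamma with shape and rate $a_n$, and let $V_\infty=1$. Then

$$EV_n=1,\qquad E(1/V_n)\le3, \tag{3.1}$$

so the variables $\log V_n$ form a tight family. Weighting the distribution of $W$ by $W$ produces that of $V_n$. Therefore (1.2) becomes

$$k-R_n(\lambda)=2l\,(EW)\,E\{T_n\tau(S)/S\},\qquad T_n\tau(s)=E\,h_n\tau(s/V_n). \tag{3.2}$$

In particular $T_n\tau\ge0$ implies $n\in\mathcal M(\tau)$. To prove failure of minimaxity we shall use

$$E|2\lambda/S-1|\to0\qquad(\lambda\to\infty). \tag{3.3}$$

This holds because the positive variable $2\lambda/S$ tends to 1 in probability, while its mean $E\{2\lambda/(k-2+2J)\}$, with $J$ Poisson of mean $\lambda$, also tends to 1.

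**LEMMA 1.** *Let $\mathcal E$ be a finite set of positive integers and let $1\le t<2$. There is a smooth unimodal $\tau$ with $\tau>t$, $\sup\tau<2$, and $\dot\tau\to0$ at $0$ and at $\infty$, such that*

$$\inf\{T_n\tau(s):s>0,\ 1\le n\le\infty,\ n\notin\mathcal E\}>0,$$

*while $T_n\tau$ takes a negative value for each $n\in\mathcal E$.*

**PROOF.** We seek $\tau$ in the form $2-\varepsilon\sigma(y)$, where $y=1/F$. If $\sigma$ and $y\sigma'$ are bounded, then uniformly in $n$ and $F$,

$$h_n\tau=4\varepsilon(1+2c_n)(\gamma_n\sigma+y\sigma')+O(\varepsilon^2),\qquad \gamma_n=\frac{la}{a+2l},\quad\gamma_\infty=l. \tag{3.4}$$

For finite $n$ the variable $y=V_n/s$ is gamma with shape $a$ and rate $x=as$. The first order term of $T_n\tau(s)$ is thus a positive multiple of

$$U_n\sigma(x)=\int_0^\infty(\gamma_n\sigma+y\sigma')\,y^{a-1}e^{-xy}\,dy .$$

The construction rests on the fact that a single $\sigma$ makes $U_n\sigma(1)$ vanish for all $n$ at once. A small perturbation then sets the signs at $x=1$. Monotonicity takes care of $x>1$, and a large step in $\sigma$ takes care of $x<1$.

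*Step 1: the signs at $x=1$.* Let

$$\sigma_1(y)=\int_0^\infty e^{-yw}w^{l-1}(1+w)^{-2l}\rho(w)\,dw,$$

where $\rho$ is smooth, $\rho(0)=1$, and $\rho'$ has compact support in $(0,\infty)$. For the function $\sigma(y)=e^{-yw}$,

$$U_n\sigma(1)=\frac{\Gamma(a+1)}{a+2l}\cdot\frac{l-(a+l)w}{(1+w)^{a+1}} .$$

Moreover,

$$\frac d{dw}\,\frac{w^l}{(1+w)^{a+2l}}=\frac{w^{l-1}}{(1+w)^{2l}}\cdot\frac{l-(a+l)w}{(1+w)^{a+1}} .$$

Integration by parts therefore yields

$$U_n\sigma_1(1)=-\frac{\Gamma(a+1)}{a+2l}\int_0^\infty\frac{w^l\rho'(w)}{(1+w)^{a+2l}}\,dw, \tag{3.5}$$

which is zero for every $n$ when $\rho\equiv1$.

Define the polynomial $P(z)=\prod_{m\in\mathcal E}\{(z-a_m)^2-1/16\}$. Then $P(a_n)$ is negative for $n\in\mathcal E$ and positive for all other finite $n$. Fix a smooth $\zeta\ge0$, not identically zero, with compact support in $(0,\infty)$. For $\eta>0$ choose

$$\rho'(w)=-\eta\,w^{-l}(1+w)^{2l-1}\,[P(d/dv)\zeta](v),\qquad v=\log(1+w).$$

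Repeated integration by parts turns (3.5) into

$$U_n\sigma_1(1)=\eta\,\frac{\Gamma(a+1)}{a+2l}\,P(a)\int_0^\infty e^{-av}\zeta(v)\,dv. \tag{3.6}$$

This is negative for $n\in\mathcal E$ and positive otherwise.

*Step 2: the range $x\ge1$.* Put $q(u)=\{2\cosh(u/2)\}^{-2l}\rho(e^u)$. The logarithm of the first factor has strictly negative second derivative, and the second factor varies only on a compact set. Fix $\eta$ so small that $q$ is positive and log-concave. Then $(\log q)'\le l$, this being its limit at $-\infty$. Now

$$\sigma_1(y)=\int_{-\infty}^\infty\exp(-e^u)\,q(u-\log y)\,du .$$

Convolution preserves log-concavity [10], so $\sigma_1$ is log-concave in $\log y$. Thus $\kappa=-y\sigma_1'/\sigma_1$ is nondecreasing, and the bound on $(\log q)'$ gives $\kappa\le l$. As a Laplace transform, $\sigma_1$ is decreasing and convex, with $M=\sigma_1(0)<\infty$ and $\kappa(0+)=0$.

The function $\gamma_n\sigma_1+y\sigma_1'=(\gamma_n-\kappa)\sigma_1$ is either nonnegative or changes sign once, from positive to negative, at a point $y_n$. In the second case differentiation shows that $e^{xy_n}U_n\sigma_1(x)$ is nondecreasing in $x$. In both cases we obtain, using (3.6),

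$$U_n\sigma_1(x)\ge0\qquad(x\ge1,\ n\notin\mathcal E,\ n<\infty). \tag{3.7}$$

By continuity there is an $x_0>1$ with $U_n\sigma_1(x_0)<0$ for all $n\in\mathcal E$.

*Step 3: the range $x<1$.* Let $H$ be the distribution function with density proportional to $\exp[-1/\{(y-Y)(Y+1-y)\}]$ on $(Y,Y+1)$. Put

$$\sigma_2=(1-H)\sigma_1+H\Lambda,\qquad\Lambda=M(1+le^{Y+1}).$$

Then $\sigma_2\ge\sigma_1$ and

$$\sigma_2'=(1-H)\sigma_1'+H'(\Lambda-\sigma_1)\ge\sigma_1'.$$

So (3.7) holds for $\sigma_2$, and also $l\sigma_2+y\sigma_2'\ge0$. Since $y\sigma_1'\ge-lM$, for $x\le1$ and every finite $n$ we have

$$U_n\sigma_2(x)\ge-lM\int_0^\infty(1-H)y^{a-1}dy+(\Lambda-M)e^{-Y-1}\int_0^\infty y^aH'\,dy=lM\Big(1-\frac1a\Big)\int_0^\infty y^aH'\,dy>0 .$$

The change from $\sigma_1$ to $\sigma_2$ alters $\gamma_n\sigma+y\sigma'$ only on $y\ge Y$, and there by $O(Ye^Y)$. Because $x_0>1$, it follows that $U_n\sigma_2(x_0)\to U_n\sigma_1(x_0)$ as $Y\to\infty$. Fix $Y$ so large that $U_n\sigma_2(x_0)<0$ for all $n\in\mathcal E$.

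On $(0,Y+1)$ the sign of $\sigma_2'$ is that of

$$H'/(1-H)-|\sigma_1'|/(\Lambda-\sigma_1).$$

The first ratio is nondecreasing because $H'$ is log-concave, and the second is decreasing. Beyond $Y+1$, $\sigma_2$ is constant. Hence $\sigma_2$ first decreases and is then nondecreasing.

*Step 4: return to $\tau$.* Let $\sigma=\sigma_2+\delta$, with $\delta>0$ so small that $U_n\sigma(x_0)<0$ for $n\in\mathcal E$. By (3.4), $\tau(F)=2-\varepsilon\sigma(1/F)$ satisfies

$$T_n\tau\ge4\varepsilon\gamma_1\delta-C\varepsilon^2$$

for all $n\notin\mathcal E$, including $n=\infty$. For $n\in\mathcal E$ and small $\varepsilon$, $T_n\tau(x_0/a_n)<0$. Any sufficiently small $\varepsilon$ therefore gives all the stated properties.

**PROOF OF THEOREM 3.** Take $\tau$ from Lemma 1 with $t=1$, and consider the rule $\tau(F/A)$. The operators $h_n$ and $T_n$ commute with this change of scale, so by (3.2) the rule is minimax for $n\notin\mathcal E$.

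If $n\in\mathcal E$, choose $s_0$ with $T_n\tau(s_0)<0$ and set $2\lambda=As_0$. The function $T_n\tau$ is bounded and continuous, so (3.3) gives

$$2\lambda\,E\{T_n\tau(S/A)/S\}\to T_n\tau(s_0)<0\qquad(A\to\infty).$$

One large $A$ serves for all $n\in\mathcal E$. The proof is complete.

**REMARK 2.** Step 2 arranges an inequality at one boundary value of a parameter and extends it by a single change of sign. This device is familiar from Brewster and Zidek [3] and Kubokawa [8]. What is particular here is (3.5), by which one function lies on the boundary for all degrees of freedom simultaneously.

## 4. Admissible rules with an arbitrary minimax set

Let $g$ be a spherically symmetric prior density, possibly improper, with finite marginal density $\bar g=g*\phi$. Regard both as functions of the squared norm. For known variance the generalized Bayes estimator $\mathbf X+\nabla\log\bar g$ has the form (1.1) with

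$$\tau(F)=-F\bar g'(F)/\{l\,\bar g(F)\}. \tag{4.1}$$

We call this $\tau$ *the rule of $g$*, and use it in (1.1) for every $n$.

Fix $1\le t<2$ and put $b=lt$. The starting point is a prior of Strawderman's form [12],

$$g_0=\int_0^\infty u^{b-1}(1+u)^{l-b}e^{-u\|\boldsymbol\theta\|^2/2}\,du,\qquad \bar g_0(F)=\int_0^1v^{b-1}e^{-vF/2}\,dv .$$

Its rule is $\tau_0(F)=l^{-1}E(G\mid G\le F/2)$, where $G$ is gamma with shape $b$ and rate 1. This increases from 0 to $t$, so it is minimax for all $n$. For $t=1$, $g_0$ is a multiple of Stein's prior $\|\boldsymbol\theta\|^{2-k}$. The prior is proper when $t>k/(k-2)$, a choice available if $k\ge5$.

**THEOREM 4.** *A set $\mathcal N\subset\{1,2,\dots,\infty\}$ is the minimax set of some measurable $\tau$ if and only if it is finite or contains $\infty$. Given such a set, $1\le t<2$ and $\varepsilon>0$, there is a spherically symmetric prior $0<g\le g_0$ whose rule $\tau$ has the following properties.*

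(i) *$\mathcal M(\tau)=\mathcal N$.*

(ii) *$0\le\tau\le2$, and for known variance the rule is admissible among all estimators.*

(iii) *If $\infty\in\mathcal N$, then (1.3) holds with $n=\infty$.*

(iv) *$|R_n(\lambda;\tau)-R_n(\lambda;\tau_0)|\le\varepsilon$ for all $n$ and $\lambda$.*

**EXAMPLE 2.** Let $k\ge5$ and $t=7/4$, so that $g$ is proper. Taking $\mathcal N$ to be the primes together with $\infty$ gives the rule mentioned in Section 1. Taking $\mathcal N$ to omit only $n=100$ gives a rule that is proper Bayes for known variance and is minimax for every $n$ except 100.

**REMARK 3.** By (iv), these rules keep nearly all the savings of $\tau_0$, and where they fail their risk exceeds $k$ by at most $\varepsilon$. The theorem concerns exact minimaxity and does not assert large losses. No admissibility is claimed for finite $n$.

The proof modifies the prior once for each excluded $n$, each time much farther from the origin. The next lemma supplies the modifications. Write $h_0=2lt(2-t)$ for the value of every $h_m$ at the constant function $t$.

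**LEMMA 2.** *Let $\mathcal N$ be finite or contain $\infty$, and let $n\notin\mathcal N$. There is a smooth $\tau^*$ with $t\le\tau^*<2$, equal to $t$ outside a compact subset of $(0,\infty)$, such that $T_m\tau^*\ge c>0$ for all $m\in\mathcal N$, and $T_n\tau^*(s_0)<0$ for some $s_0$.*

**PROOF.** Suppose $n$ is finite, and take $\tau$ from Lemma 1 with $\mathcal E=\{n\}$. Let $0\le\xi\le1$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Set

$$\tau^*=t+\xi(\eta\log F)(\tau-t).$$

Then $t\le\tau^*\le\sup\tau<2$ and $|\dot\tau^*|\le|\dot\tau|+C\eta$. Hence there are $c$ and $L$, independent of $m$ and of small $\eta$, such that $h_m\tau^*\ge c$ for $|\log F|\ge L$.

The functions $h_m\tau^*$ are uniformly bounded. Tightness therefore gives $T_m\tau^*(s)\ge c/2$ for $|\log s|\ge L'$, with $L'$ also independent of $m$ and $\eta$. On $|\log s|\le L'$, tightness gives $T_m\tau^*\to T_m\tau$ uniformly in $m$ and $s$ as $\eta\to0$. We may take this interval to contain a point where $T_n\tau<0$. A small $\eta$ then suffices.

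If $n=\infty$, then $\mathcal N$ is a finite set of integers. With $\zeta$ as in the proof of Lemma 1, put $\tau^*=t+\eta\,\zeta(\eta^{-2}\log F)$. As $\eta\to0$,

$$\min h_\infty\tau^*\to-\infty,\qquad \int_0^\infty|h_m\tau^*-h_0|\,dF/F=O(\eta).$$

For each $m\in\mathcal N$ the density of $\log V_m$ is bounded, so $T_m\tau^*\to h_0$ uniformly. Again a small $\eta$ suffices.

**PROOF OF THEOREM 4.** Necessity is Remark 1. For the construction write $\omega(s)=\min(s,1)$. By (3.1) and Jensen's inequality,

$$\omega(s)/2\le E\,\omega(s/V_m)\le3\omega(s). \tag{4.2}$$

We shall also use a continuity property. If spherically symmetric priors bounded by $g_0$ converge pointwise, their marginals converge, with all derivatives in $F$, uniformly on bounded intervals. Indeed $e^{F/2}\bar g(F)$ is a power series whose coefficients are positive multiples of $\int\|\boldsymbol\theta\|^{2j}e^{-\|\boldsymbol\theta\|^2/2}g\,d\boldsymbol\theta$. These are dominated by the coefficients for $g_0$, whose series is entire.

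Consider priors $g$ obtained by multiplying $g_0$ by a smooth function of $\|\boldsymbol\theta\|^2$ with values in $(0,1]$, equal to 1 near 0 and constant near $\infty$. Call such a prior *good* if its rule satisfies $\tau\to t$ and $\dot\tau\to0$ as $F\to\infty$, and for some $c>0$,

$$c\,\omega\le\tau\le2-c,\qquad T_m\tau\ge c\,\omega\quad\text{for all } m\in\mathcal N. \tag{4.3}$$

The prior $g_0$ is good, by (4.2) and the inequality $h_m\tau_0\ge2l\tau_0(2-\tau_0)\ge c\,\omega$.

*Step 1: one modification.* Let $g$ be good, with rule $\tau$. Let $n\notin\mathcal N$, and take $\tau^*$ and $s_0$ from Lemma 2, with $\tau^*=t$ outside $[1/K,K]$. Define

$$\Omega(F)=\exp\Big\{-l\int_0^F(\tau^*(u)-t)\frac{du}u\Big\},\qquad g_A=g\cdot\Omega(\|\boldsymbol\theta\|^2/A).$$

The function $\Omega$ takes values in $(0,1]$, equals 1 near 0, and is constant near $\infty$. Let $\tau_A$ be the rule of $g_A$, and write

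$$\tau_A(F)=\tau(F)+\tau^*(F/A)-t+r_A(F).$$

We claim that

$$\sup\nolimits_F\,(|r_A|+|\dot r_A|)/\omega\to0\qquad(A\to\infty). \tag{4.4}$$

For $\|\boldsymbol\theta\|\ge1$ and partial derivatives of order $|\nu|\le3$,

$$g_A\ge c\|\boldsymbol\theta\|^{-2b},\qquad|\partial^\nu g_A|\le C\|\boldsymbol\theta\|^{-2b-|\nu|},$$

uniformly in $A\ge1$. For $g_0$ these bounds follow from its defining integral. Each remaining factor is bounded below and has derivatives $O(\|\boldsymbol\theta\|^{-|\nu|})$, uniformly in $A$.

Using a fixed smooth cutoff, split $g_A$ into a part supported in $\|\boldsymbol\theta\|\le2$ and a smooth part vanishing on $\|\boldsymbol\theta\|\le1$. The first part has bounded mass, so it contributes $O(e^{-\|x\|^2/4})$ to $\bar g_A$ and its derivatives. In the convolution of the second part with $\phi(z)$, put the derivatives on the prior. Apply the mean value theorem where $\|z\|\le\|x\|/2$, and the normal tail bound elsewhere. The result is

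$$\partial^\nu(\bar g_A-g_A)=O(\|x\|^{-2b-|\nu|-1}),\qquad|\nu|\le2,$$

as $\|x\|\to\infty$, uniformly in $A$.

On spherically symmetric functions $F\,d/dF=\frac12x'\nabla$. Applying this operator once or twice to $\log(\bar g_A/g_A)$ therefore gives $O(F^{-1/2})$, and the same is true for $\log(\bar g/g)$. By (4.1),

$$r_A=-\frac Fl\,\frac d{dF}\Big\{\log\frac{\bar g_A}{g_A}-\log\frac{\bar g}g\Big\}.$$

Hence

$$|r_A|+|\dot r_A|=O(F^{-1/2})\quad\text{as } F\to\infty,\ \text{uniformly in } A. \tag{4.5}$$

On a fixed bounded interval and for large $A$, $r_A=-(F/l)\{\log(\bar g_A/\bar g)\}'$. The continuity property makes $|r_A|+|\dot r_A|=o(1)F$ there. Together with (4.5), this proves (4.4).

*Step 2: its effect on the risks.* On $[A/K,AK]$ we have $\tau\to t$ and $\dot\tau\to0$ uniformly as $A\to\infty$. Outside that interval $\tau^*(F/A)=t$. So (4.4) gives

$$h_m\tau_A(F)=h_m\tau(F)+h_m\tau^*(F/A)-h_0+o(1)\,\omega(F), \tag{4.6}$$

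uniformly in $F$ and in $1\le m\le\infty$. In particular $\sup_{m,F}|h_m\tau_A-h_m\tau|/F\to0$, and by (1.2),

$$\sup\nolimits_{m,\lambda}|R_m(\lambda;\tau_A)-R_m(\lambda;\tau)|\to0. \tag{4.7}$$

By (4.2), relation (4.6) also holds with $T_m$ in place of $h_m$. Markov's inequality and (3.1) show that $|T_m\tau^*(s/A)-h_0|\le Cs/A$. They also show that $T_m\tau(s)\to h_0$ as $s\to\infty$, uniformly in $m$. Consequently, uniformly in $m$ and $s$,

$$T_m\tau_A(s)=\begin{cases}T_m\tau(s)+o(1)\,\omega(s),& s\le A^{1/2},\\ T_m\tau^*(s/A)+o(1),& s>A^{1/2}.\end{cases} \tag{4.8}$$

It follows from (4.4), (4.5) and (4.8) that $g_A$ is good for all large $A$, possibly with a smaller constant in (4.3).

Now set $2\lambda=As_0$. The functions $T_n\tau_A$ are uniformly bounded, and by (4.8), $T_n\tau_A(S)\to T_n\tau^*(s_0)<0$ in probability. Then (3.2) and (3.3) give

$$R_n(As_0/2;\tau_A)>k\qquad\text{for all large } A. \tag{4.9}$$

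*Step 3: all the modifications.* List the complement of $\mathcal N$ as $n_1,n_2,\dots$. Starting from $g_0$, apply Steps 1 and 2 successively to obtain good priors $g_0\ge g_1\ge\cdots$ with rules $\tau_j$. By (4.9) there are $\lambda_j$ such that

$$\Delta_j=R_{n_j}(\lambda_j;\tau_j)-k>0 .$$

At stage $j$ choose $A$ so large that $g_j=g_{j-1}$ on $\|\boldsymbol\theta\|\le j$, and that the supremum in (4.7) is less than $2^{-j}\min(\varepsilon,\Delta_1,\dots,\Delta_{j-1})$. Let $g=\lim g_j$, or the last $g_j$ if the list is finite. Then $0<g\le g_0$. Let $\tau$ be the rule of $g$.

The continuity property gives $\tau_j\to\tau$ and $\dot\tau_j\to\dot\tau$ pointwise. Thus $0\le\tau\le2$, and (iii) follows from (4.3) because $T_\infty=h_\infty$.

The losses of the rules $\tau_j$ are bounded by the integrable variable $2\|\mathbf X-\boldsymbol\theta\|^2+32l^2W^2/S$. Hence $R_m(\lambda;\tau_j)\to R_m(\lambda;\tau)$ for all $m$ and $\lambda$, which gives (iv). It also gives $R_m(\lambda;\tau)\le k$ for $m\in\mathcal N$, and $R_{n_j}(\lambda_j;\tau)\ge k+\Delta_j/2$ for every $j$. This proves (i).

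*Step 4: admissibility.* By Brown's theorem [4], the generalized Bayes estimator of a spherically symmetric prior is admissible for known variance if $\nabla\log\bar g$ is bounded and

$$\int_1^\infty F^{-k/2}\,\bar g(F)^{-1}\,dF=\infty .$$

Here $\nabla\log\bar g$ is continuous on $\mathbb R^k$ and has norm at most $4l/\|x\|$, so it is bounded. The integral diverges because $\bar g\le\bar g_0\le CF^{-b}$ and $b\ge k/2-1$. This proves (ii) and completes the proof.

## 5. Unknown covariance matrices and other divisors

Suppose $\mathbf X\sim N_k(\boldsymbol\theta,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ completely unknown. Let $\mathbf W$ be an independent Wishart matrix with scale $\boldsymbol\Sigma$ and $n^*\ge k$ degrees of freedom, and let the loss be $(\hat{\boldsymbol\theta}-\boldsymbol\theta)'\boldsymbol\Sigma^{-1}(\hat{\boldsymbol\theta}-\boldsymbol\theta)$. Put

$$n=n^*-k+1,\qquad F=(n+2)\mathbf X'\mathbf W^{-1}\mathbf X,\qquad\lambda=\boldsymbol\theta'\boldsymbol\Sigma^{-1}\boldsymbol\theta/2 .$$

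It is shown in [6, Section 4] that the estimator (1.1) then has the same risk function $R_n(\lambda)$. Theorems 1–4 therefore apply unchanged. A sample of $N>k$ vectors gives $n=N-k$. So, for any set of sample sizes greater than $k$, some fixed shrinkage function is minimax for those sample sizes and for no others greater than $k$.

**REMARK 4.** The examples do not depend on the use of the divisor $n+2$ in the argument of $\tau$. Suppose $\tau(F)$ is replaced in (1.1) by $\tau(d_nF)$, where the $d_n$ are positive and bounded and $d_\infty=1$. The choice $d_n=n/(n+2)$ evaluates $\tau$ at the ratio of $S$ to the unbiased variance estimate. Formula (3.2) then holds with $T_n\tau(d_nS)$ in place of $T_n\tau(S)$. The constructions of Theorems 3 and 4 go through as before, with $2\lambda=As_0/d_n$ at the points of failure.
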